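\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimum Norm Interpolation with Infinitely Wide Neural Networks Overfits Catastrophically in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the generalization of the minimum norm, single hidden layer (leaky) ReLU network that interpolates $N$ noisy samples. For scalar inputs its absolute error is known to stay bounded. We show that this fails in dimension two. For uniformly distributed normalized inputs and any positive noise level, the absolute error has exact order $\sqrt{\log N}$, and errors of this size occur on a constant fraction of all test inputs. The same holds for every interpolant whose norm is within a fixed factor $1+c_0$ of the minimum, although an interpolant with bounded error exists within a larger constant factor. For general planar densities we show that the excess squared risk grows at least as $\log N$.
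\end{abstract}

\section{Introduction}
Neural networks are routinely trained until they fit their data exactly, noise included, and they often predict well nonetheless. A standard idealization of this practice is the infinitely wide network of least norm that interpolates the data \cite{bengio,bach,savarese,ongie}. Kumar and Haupt \cite{kh} expressed this network as the solution of a finite convex program, and left its generalization open.

With noisy labels, overfitting is called \emph{benign}, \emph{tempered} or \emph{catastrophic} according to whether the excess risk vanishes, stays bounded, or diverges as the sample grows. Experiments suggest that neural networks are tempered \cite{mallinar}. For scalar inputs and the absolute loss this is a theorem \cite{jvs}, and the available evidence suggests that higher dimension helps \cite{kys}.

In this work we show that overfitting is catastrophic in dimension two. Theorem~\ref{main} treats uniformly distributed normalized inputs. It shows that the minimum norm interpolant errs by order $\sqrt{\log N}$ on a constant fraction of the input space, so its risk diverges for every loss that tends to infinity with the error. Theorem~\ref{general} treats general planar densities under the squared loss.

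The mechanism is as follows. Two inputs whose distance is $\varepsilon$ times the typical spacing force a slope $1/\varepsilon$ times the typical one. In dimension $d$, the mean square of this factor behaves like $\int\var\varepsilon^{d-3}d\varepsilon$, which diverges logarithmically when $d=2$. These steep slopes can be fitted by local bumps that do little harm. However, a network can save a fixed percentage of its norm by fitting them nonlocally, and we prove that every network that makes this saving oscillates on a set of constant measure.

\subsection{Problem Statement}
Let $\sigma(s)=s$ for $s\geq0$ and $\sigma(s)=\alpha s$ for $s<0$, where $\alpha\neq1$. For a signed measure $\mu$ on $\mathcal W\subset\R^2\times\R$, with total variation $\|\mu\|$, put $f_\mu(x)=\int\sigma(w^Tx+b)\,d\mu(w,b)$. The problem studied in \cite{kh} is
\begin{equation}\label{prob}
\OPT=\min\|\mu\|\quad\text{s.t.}\quad f_\mu(x_i)=y_i,\quad i=1,\dots,N,
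\end{equation}
with either $\mathcal W=\{\|w\|_2\leq1\}$ or $\mathcal W=\{\|[w,b]\|_2\leq1\}$. We take i.i.d.\ inputs and labels
\begin{equation}\label{labels}
y_i=f^*(x_i)+\xi_i .
\end{equation}
Here $f^*=f_{\mu^*}$ is a fixed network of finite norm, and the $\xi_i$ are i.i.d., sub-Gaussian, independent of the inputs, and have mean zero and variance one. Other positive noise levels follow by scaling.

In Section~\ref{sec:main} we use the joint constraint in its normalized form \cite{bach}. By homogeneity, dividing the augmented input $[x_i,1]$ and its label by $\|[x_i,1]\|_2$ leaves \eqref{prob} unchanged. The inputs then lie on the upper half $\Sp_+$ of the unit sphere $\Sp\subset\R^3$, and we may take $f_\mu(x)=\int_\Sp\sigma(\theta^Tx)\,d\mu(\theta)$. In that section the inputs have the uniform law $\lambda$ on $\Sp_+$ (the standard Cauchy law in planar coordinates), and \eqref{labels} refers to the normalized data. Section~\ref{sec:ext} returns to planar coordinates and covers both constraints.

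Throughout, $N$ is large and
$$h=N^{-1/2},\qquad L=\log N,\qquad \Gamma_0=N^{5/4}\sqrt L .$$
``With high probability'' (w.h.p.) means with probability tending to one. Constants $c,C$, and those implied by $\lesssim$, may depend on $\alpha$ and the noise law. Dependence on an accuracy parameter $\delta$ is shown by a subscript, and $o(1)$ refers to $N\to\infty$ with $\delta$ fixed.

\section{Related works}
Finite convex formulations of \eqref{prob} and its penalized version appear in \cite{kh,pe}. Exact recovery of simple planted networks is studied in \cite{akiyama,wang}, and \cite{parhi} bounds the risk when the penalty is tuned to the noise.

The closest work is that of Joshi, Vardi and Srebro \cite{jvs}. For $d=1$, with unpenalized biases and a skip connection, they prove that overfitting is tempered w.h.p.\ for the $L^p$ loss with $1\leq p<2$, and catastrophic for $p\geq2$. That divergence comes from tall spikes on a small set, and their analysis uses an explicit description of the univariate solution. For classification, \cite{kys} proves tempered overfitting for $d=1$ and benign overfitting in very high dimension. In fixed dimension, \cite{rakhlin,buchholz,karhadkar} bound the excess risk of kernel and Sobolev interpolants below by a constant. To our knowledge, divergence of the risk of \eqref{prob} had not been shown for $d\geq2$, nor divergence on a set of constant measure for any $d$.

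Several of our tools are classical. The Radon representation of networks follows \cite{ongie}. Products $\prod(1+i\omega S_Q)$ were used by Salem and Zygmund \cite{sz}, and as bounded test functions by Hal\'asz \cite{halasz}. Proposition~\ref{sampling} combines Maurey's sampling method \cite{pisier}, the margin argument of \cite{schapire}, and C\'ordoba's estimate for intersecting strips \cite{cordoba}.

\section{Main Results}\label{sec:main}
\subsection{Reduction to Local Interpolants}
Let $T\nu(x)=\int|\theta^Tx|\,d\nu(\theta)$ and $R=\min\{\|\nu\|:T\nu(x_i)=\xi_i\ \forall i\}$. The function $f_\mu$ equals $\frac{1-\alpha}2T\mu$ plus a linear term, which vanishes when $\mu$ is even. Hence $\OPT\leq 2R/|1-\alpha|+\|\mu^*\|$. If $\mu$ interpolates and $\|\mu\|\leq(1+c_0)\OPT$, then its error $g=f_\mu-f^*$ satisfies, with $\nu=\frac{1-\alpha}{2}(\mu-\mu^*)$,
\begin{equation}\label{red}
g(x)=T\nu(x)+v^Tx,\qquad g(x_i)=\xi_i,\qquad\|\nu\|\leq(1+c_0)R+O(1).
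\end{equation}

Norms of functions of $x$ refer to $\lambda$. Norms and densities in $\theta$ refer to the uniform probability measure $d\theta$ on $\Sp$. Let $\mathcal E$ be the span of the $N$ functions $\theta\mapsto|\theta^Tx_i|$. By duality, any $\nu_0$ with $T\nu_0(x_i)=\xi_i$ for all $i$ gives
\begin{equation}\label{dual}
R=\max\{\ip\eta{\nu_0}:\eta\in\mathcal E,\ \|\eta\|_\infty\leq1\}.
\end{equation}

We write $\mathcal P_s$ for the radial projection onto $\Sp$ of a dyadic grid on the faces of a cube. We choose it so that its cells have diameter at most $s$, contain discs of radius $cs$, and do not cross the equator, and so that $\mathcal P_{s/2}$ refines $\mathcal P_s$. In $\R^2$, $B_A$ is the centered disc of radius $A$ and $e_\phi=(\cos\phi,\sin\phi)$.

\begin{lem}\label{radon}
For $F\in C_c^\infty(\R^2)$ let $m_F(\phi,u)=-(4\pi)^{-2}\int_\R\hat F(\omega e_\phi)|\omega|^3e^{i\omega u}d\omega$. Then
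$$F(z)=\int_0^{2\pi}\!\!\int_\R|e_\phi^Tz-u|\,m_F(\phi,u)\,du\,d\phi,\qquad\|m_F\|_2=c\|\nabla^2F\|_{\dot H^{1/2}}.$$
If $F$ is supported in $B_A$, then $|m_F|\leq C_A\|F\|_{C^5}(1+|u|)^{-4}$. If $F_1(z)=F(Mz+z_0)$ with $M$ invertible, then $\|m_{F_1}\|_1\leq\|M\|\|m_F\|_1$.
\end{lem}
\begin{IEEEproof}
Fourier inversion in polar coordinates gives $F(z)=\int k_\phi(e_\phi^Tz)d\phi$, where $k_\phi''=2m_F(\phi,\cdot)$ and both $k_\phi$ and $uk_\phi'$ vanish at infinity. Integration by parts gives the representation, and Plancherel's theorem gives the norm. The decay holds because the fourth derivative of $|\omega|^3\hat F(\omega e_\phi)$ is a finite measure.

For the last claim we may take $z_0=0$. Write $M^{-T}e_\phi=\varrho e_{\phi'}$, so that $\varrho\geq1/\|M\|$. Then $m_{F_1}(\phi,u)=|\det M|^{-1}\varrho^{-4}m_F(\phi',u/\varrho)$ and $d\phi'=|\det M|^{-1}\varrho^{-2}d\phi$. Integrating proves the claim.
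\end{IEEEproof}

A \emph{chart} with center $p\in\Sp$ and scale $s\leq1$ identifies $p^\perp$ with $\R^2$, and assigns to $x$ the point $z$ for which $x$ is parallel to $p+sz$. Put $\gamma(u)=(1+s^2u^2)^{1/2}$ and $\theta=(e_\phi-s\,u\,p)/\gamma(u)$. Then
\begin{equation}\label{chart}
|\theta^Tx|=\frac{s|e_\phi^Tz-u|}{\gamma(u)\gamma(|z|)},\qquad d\theta=\frac{s\,du\,d\phi}{4\pi\gamma(u)^3}.
\end{equation}
Thus $T$ maps the even density $4\pi s^{-2}\gamma(u)^4m_F$, which we call the \emph{lift} of $F$, to $F(z)/\gamma(|z|)$. If $F$ is supported in $B_1$, its lift has $L^1$ norm $\lesssim s^{-1}\|F\|_{C^5}$ and $L^2$ norm $\lesssim s^{-3/2}\|F\|_{C^5}$.

In the chart of scale $h$ at $x_i$, let $\varepsilon_i\leq r_i$ be the distances to the two nearest other inputs, truncated at $1$. Call $i$ \emph{extreme} if $\varepsilon_i<h^{1/2}/L$.

\begin{lem}\label{crude}
Suppose the inputs have a bounded density. There are even densities $\nu_i^\circ$, determined by the inputs, with $T\nu_i^\circ(x_j)=1\{i=j\}$ and
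$$\E\sum_{\rm extreme}\|\nu_i^\circ\|_1\lesssim\frac{N^{5/4}}L,\qquad\E\sum_{\rm other}\|\nu_i^\circ\|_2^2\lesssim\Gamma_0^2,\qquad\E\sum_i\|T\nu_i^\circ\|_1\lesssim1.$$
Moreover, $\|\nu_i^\circ\|_2^2\lesssim h^{-3}r_i^{-1}\varepsilon_i^{-2}$ when $i$ is not extreme.
\end{lem}
\begin{IEEEproof}
Fix a smooth $\chi$ supported in $B_1$ with $\chi(0)=1$. If $i$ is extreme or $\varepsilon_i=1$, lift $\chi$ at center $x_i$ and scale $\varepsilon_ih$. Otherwise use scale $r_ih$ and lift $\chi(z)(1-z^Tz'/|z'|^2)$, where $z'$ is the nearest neighbor. This function has $C^5$ norm $\lesssim r_i/\varepsilon_i$, which gives the last claim. In all cases $\|T\nu_i^\circ\|_1\lesssim h^2/\varepsilon_i$.

The expected number of ordered pairs at distance $\varepsilon\leq1$ is $\lesssim N\varepsilon\,d\varepsilon$. Given a pair, another input lies within distance $r\leq 1$ of its first point with probability $\lesssim r^2$. The three expectations follow by integration.
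\end{IEEEproof}

\subsection{The Contribution of Close Pairs}
The factor $L$ in $\Gamma_0^2$ comes from close pairs, so we now fit these as cheaply as possible in $L^2$. Let $\Pi$ be a Poisson process of intensity $1/(2\pi)$ on $\R^2$.

A \emph{bump} is an $F\in C_c^\infty$ that vanishes on $\Pi\cup\{0\}$ and has $\partial_1F(0)=1$. A \emph{stencil} $\ell$ is a finite linear combination of evaluations on $\Pi\cup\{0\}$ and of $\partial_1$ at $0$ that annihilates affine functions. Its \emph{profile} $\eta_\ell(\phi,u)$ is $\ell$ applied to $z\mapsto|e_\phi^Tz-u|$. Profiles are bounded and compactly supported.

\begin{lem}\label{spline}
Almost surely, all bumps $F$ have the same projection $m_*\neq0$ of $m_F$ onto the closure of the profiles, and $m_*$ is an $L^2$ limit of functions $m_F$ with $F$ a bump. Also, $\E\|m_*\|_2^3<\infty$.
\end{lem}
\begin{IEEEproof}
The number $\ip{\eta_\ell}{m_F}=\ell(F)$ is the coefficient of $\partial_1$ in $\ell$. So $m_*$ is nonzero and independent of $F$. With $r_0=\min(1,\mathrm{dist}(0,\Pi))$, the bump $z_1\chi(z/r_0)$ gives $\|m_*\|_2^2\lesssim1/r_0$, and the moment bound follows.

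Let $m=m_F-m_*$. Since $m(\phi+\pi,-u)=m(\phi,u)$, Plancherel's theorem shows that $m$ is an $L^2$ limit of functions $m_{G_k}$ with $G_k\in C_c^\infty$. By the embedding $\dot H^{1/2}(\R^2)\subset L^4$ and Morrey's inequality, $G_k\to G$ in $C^1_{\rm loc}$ modulo affine functions, with $\nabla^2G\in\dot H^{1/2}\cap L^4$. Every stencil annihilates $G$. After subtracting an affine function, $G$ therefore vanishes on $\Pi\cup\{0\}$ and $\partial_1G(0)=0$. It remains to approximate $G$ by functions in $C_c^\infty$ with the same properties.

Almost surely, for large $r$, every disc of radius $\log r$ centered in $B_{3r}$ meets $\Pi$. Every disc of radius $10\log r$ centered in $B_{2r}$ then contains a well-shaped triangle of zeros of $G$. The Bramble--Hilbert lemma on these discs gives $\|G\|_{W^{1,4}(B_{2r})}\lesssim(\log r)^2\|\nabla^2G\|_4$.

Let $\chi_r$ be the dilate of a fixed cutoff, equal to one on $B_r$ and supported in $B_{2r}$. Then $\chi_r\nabla^2G\to\nabla^2G$ in $\dot H^{1/2}$, while H\"older's inequality gives
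$$\|\nabla^2(\chi_rG)-\chi_r\nabla^2G\|_{H^1}\lesssim r^{-1/2}(\log r)^2\|\nabla^2G\|_4\to0.$$
Finally, mollify $\chi_rG$ and restore the finitely many affected constraints with small multiples of fixed smooth functions.
\end{IEEEproof}

Fix a small $\delta>0$. Call a finite configuration in $B_A$ \emph{good} if it avoids $B_{1/A}$ and admits a stencil $\ell$ and a bump $F$ supported in $B_A$ such that
$$\|\eta_\ell-m_F\|_2<\delta,\qquad\|F\|_{C^5}<A,\qquad\text{the coefficients of $\ell$ have $\ell_1$ norm less than }A.$$
By Lemma~\ref{spline} we may fix $A=A(\delta)\geq1$ so that $\Pi\cap B_A$ is good with probability at least $1-\delta^6$. Choose $(\ell,F)$ measurably, and equivariantly under reflection in the first axis. By orthogonality, $\|\eta_\ell-m_*\|_2<\delta$ whenever $\Pi\cap B_A$ is good.

For an ordered pair $(i,j)$, take the chart of scale $h$ at $x_j$ in which $x_i$ is $(\varepsilon,0)$. The pair is \emph{good} if $h^{1/2}L^{100}\leq\varepsilon\leq1/L$ and the other inputs in $B_A$ form a good configuration. Then $x_j$ is the nearest neighbor of $x_i$. Let $\ell'$ be $\ell$ with $\partial_1$ replaced by the difference quotient between $(\varepsilon,0)$ and $0$, so that $\|\eta_{\ell'}-\eta_\ell\|_2=o(1)$. Put
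$$\eta_i=4\pi h^{-2}\varepsilon^{-1}\eta_{\ell'}/\gamma(u),$$
and put $\eta_i=0$ if $i$ begins no good pair. By \eqref{chart}, $\eta_i\in\mathcal E$. It is supported in $\{|\theta^Tx_i|\leq2Ah\}$, and
\begin{equation}\label{bv}
\|\eta_i\|_\infty+\|\nabla\eta_i\|_1\leq C_\delta h^{-2}/\varepsilon_i .
\end{equation}

Let $\bar\E$ denote expectation when the sample is replaced by a Poisson process of intensity $N\lambda$. Define
$$\Gamma^2=\bar\E\sum_i\|\eta_i\|_2^2,\qquad\bar\rho(\theta,\theta')=\Gamma^{-2}\,\bar\E\sum_i\eta_i(\theta)\eta_i(\theta').$$
The construction sees only the lines spanned by the inputs. So $\bar\rho$ is rotation invariant and $\bar\rho(\theta,\theta)=1$. The configuration around a pair converges in total variation to $\Pi\cap B_A$. Integrating against $N\varepsilon\,d\varepsilon$ therefore gives
\begin{equation}\label{Gamma}
\Gamma^2=\pi\Gamma_0^2\big(\E\|m_*\|_2^2+O(\delta)+o(1)\big).
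\end{equation}

Let $t=L^{-3}$. A \emph{block} $Q$ consists of the points of a cell of $\mathcal P_t$ in $\Sp_+$ at distance at least $t/L$ from the boundary of the cell. The blocks cover measure $1-O(1/L)$. Put $\zeta_i=\eta_i/\Gamma$ if $x_i$ lies in a block, and $\zeta_i=0$ otherwise. The random function
$$S=\sum_i\xi_i\zeta_i\in\mathcal E$$
will serve both as an approximate interpolating density and as a test function.

\begin{lem}\label{approx}
With probability at least $1-C\delta-o(1)$, there is a measure $\nu_0=\Gamma S+\nu'+\nu''$ with $T\nu_0(x_i)=\xi_i$ for all $i$, $\|\nu'\|_2\leq\sqrt\delta\,\Gamma$, and $\|\nu''\|\leq\Gamma/L$.
\end{lem}
\begin{IEEEproof}
If $i$ begins a good pair, let $\nu_i$ be the lift of its bump, multiplied by $\gamma(\varepsilon)/F(\varepsilon,0)=(1+o(1))/\varepsilon$. Otherwise let $\nu_i=\nu_i^\circ$. Then $\nu_0=\sum\xi_i\nu_i$ interpolates. Its extreme terms form $\nu''$, which is controlled by Lemma~\ref{crude}.

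For the rest, $\E\|\nu'\|_2^2=\E\sum\|\nu_i-\Gamma\zeta_i\|_2^2$, summed over $i$ that are not extreme. Good pairs satisfy $\|\nu_i-\eta_i\|_2^2\lesssim(\delta^2+o(1))h^{-3}\varepsilon_i^{-2}$, and those outside the blocks contribute $o(\Gamma^2)$. Indices with $\varepsilon_i\notin[h^{1/2}L^{100},1/L]$ contribute $O(N^{5/2}\log L)$. For a pair in that range, the configuration fails to be good with probability at most $\delta^6+o(1)$, and the reciprocal distance to the other inputs has a bounded moment of order $3/2$. By Lemma~\ref{crude} and H\"older's inequality, these pairs contribute $O(\delta^2\Gamma^2)$. Markov's inequality completes the proof.
\end{IEEEproof}

We will also need smoothed versions of $S$. Let $M_r$ be the eighth power of the operator that averages over caps of radius $r$. We use Martin's inequality \cite{martin} for Legendre polynomials,
\begin{equation}\label{martin}
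|P_l(\cos a)|\leq(1+l(l+1)\sin^2a)^{-1/4}.
\end{equation}
It shows that the eigenvalue of $M_r$ on harmonics of degree $l$, which lies in $[0,1]$, is $\lesssim(1+lr)^{-4}$. For a constant $K\geq16$ to be chosen, put $K_j=2^jK$, and let $J$ be the first index with $K_J\geq L^2$. Put $D_0=I$ and $D_{j+1}=(I-M_{h/K_j})D_j$. Then
\begin{equation}\label{tele}
S=\sum_{j<J}M_{h/K_j}D_jS+D_JS .
\end{equation}

For any family $\zeta=(\zeta_i)$ write $\rho_Q(\theta,\theta')=\sum_{x_i\in Q}\zeta_i(\theta)\zeta_i(\theta')$ and $V(\theta)=\sum_Q\rho_Q(\theta,\theta)$. Call $\zeta$ a \emph{$\tau$-field} if it is determined by the inputs and has the following properties:
\begin{itemize}
\item each $\zeta_i$ is even, $N^C$-Lipschitz, supported in $\{|\theta^Tx_i|\leq3Ah\}$, and zero unless $x_i$ lies in a block;
\item $\rho_Q(\theta,\theta)\leq Ct\tau$ and $V(\theta)\leq(1+1/L)\tau$ for all $Q$ and $\theta$.
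\end{itemize}

\begin{lem}\label{lln}
W.h.p.\ the family $\zeta$ that defines $S$ is a $1$-field, $\int V=1-o(1)$, and $|\rho_Q-\bar\rho_Q|\leq L^{-90}$ everywhere, where $\bar\rho_Q=\bar\E\rho_Q$. Moreover, $K_j^{1/4}D_j\zeta$ is a $C_\delta K_j^{-1/2}$-field for $1\leq j\leq J$, with $C_\delta$ independent of $K$.
\end{lem}
\begin{IEEEproof}
In the Poisson model, group the terms of $\rho_Q(\theta,\theta')$ by the cell of $\mathcal P_h$ containing $x_i$. Good pairs are isolated, so each group has at most $C_\delta$ terms. Each term is at most $C_\delta L^{-200}$ in absolute value by \eqref{bv}, and the expected sum of the absolute values is at most one. The groups split into $C_\delta$ classes of independent variables. By Bernstein's inequality, a deviation of $L^{-90}/2$ has probability at most $e^{-L^2}$. This bound survives a union over blocks and a polynomial net, and also conditioning on there being exactly $N$ points. The same argument applies to $D_j\zeta$, whose terms are at most $4^j\leq L^4$ times as large.

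It remains to bound the means. We have $\sum_Q\bar\rho_Q(\theta,\theta)\leq1$, with integral $1-O(1/L)$. A block occupies an $O(t)$ fraction of the longitudes of the band around $\theta^\perp$, so invariance under rotations about $\theta$ gives $\bar\rho_Q(\theta,\theta)\lesssim t$. For $D_j\zeta$ these upper bounds acquire a factor $C_\delta/K_j$. Indeed, with $r=h/K_{j-1}$, \eqref{bv} gives
$$\|D_j\eta_i\|_2^2\leq\|(I-M_r)\eta_i\|_2^2\lesssim r\|\eta_i\|_\infty\|\nabla\eta_i\|_1\leq C_\delta h^{-3}\varepsilon_i^{-2}/K_j .$$
Finally, the smoothing enlarges supports by at most $16h/K\leq h$.
\end{IEEEproof}

\subsection{A Lower Bound on the Norm of Accurate Networks}
In this subsection and the next we fix inputs that satisfy Lemma~\ref{lln}. Expectations are over the noise, and $Z$ is a standard Gaussian variable.

Since $S$ is not uniformly bounded, pairing with it does not directly give a sharp bound on $\|\nu\|$. We replace it by a bounded function, and show that the correction acts on a network only through the size of its values.

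For a field, write $S_Q=\sum_{x_i\in Q}\xi_i\zeta_i$ and $S=\sum_QS_Q$. Let $U_m=e_m((S_Q)_Q)$, where $e_m$ is the $m$th elementary symmetric polynomial. For a finite sum $\Phi(s)=\sum_kb_k\sin(\omega_ks)$, put $a_m=\E\Phi^{(m)}(Z)$ and
$$\Psi=\sum_kb_ke^{-\omega_k^2/2}\,\mathrm{Im}\prod_Q(1+i\omega_kS_Q)=a_1S+\sum_{m\geq3}a_mU_m .$$

\begin{lem}\label{riesz}
Fix $\Phi$, and consider a $\tau$-field with $L^{-2}\leq\tau\leq1$. With probability at least $1-1/N$, we have $\|S\|_\infty\lesssim\sqrt{\tau L}$ and, uniformly in $\theta$,
\begin{equation}\label{psi}
\Psi=\E_Z\Phi\big(S+\sqrt{(1-V)_+}\,Z\big)+o(1).
\end{equation}
Suppose also that $m_0\geq3$, that $a_m=0$ for $3\leq m<m_0$, and that $r\leq h$. On the same event, every $g=T\nu+v^Tx$ satisfies
$$|a_1\ip{M_rS}\nu|\leq(\|\Phi\|_\infty+o(1))\|\nu\|+YN^{5/4}\|g\|_{10/9},$$
where $Y$ does not depend on $g$ and $\E Y\leq C_{\delta,\Phi}(h/r)^{7/2}\tau^{m_0/2}$.
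\end{lem}
\begin{IEEEproof}
Sub-Gaussian and Bernstein bounds on a net give the bound on $S$. They also give $\max_Q|S_Q|\lesssim\sqrt{tL}$ and $|\sum_QS_Q^2-V|\lesssim\sqrt{tL}$. Hence $\prod_Q(1+i\omega S_Q)=\exp(i\omega S+\omega^2V/2+o(1))$, which proves \eqref{psi}.

The covariance kernel of $U_m$ is $e_m((\rho_Q(\theta,\theta'))_Q)$. Let $a\leq\pi/2$ be the angle between the lines spanned by $\theta$ and $\theta'$. The two bands of half-width $3Ah$ around $\theta^\perp$ and $\theta'^\perp$ overlap along arcs of length at most $C_\delta h/a$. Therefore
$$\sum_Q|\rho_Q(\theta,\theta')|\leq2\tau\min\{1,C_\delta(t+h/a)\}.$$
The blocks are $t/L$-separated, so at most one term is nonzero unless $a\leq C_\delta hL/t$. For $m\geq3$, Schur's test now gives
\begin{equation}\label{op}
\|\mathrm{Cov}\,U_m\|_{\rm op}\leq\frac{C_\delta(2\tau)^m}{m!}\int_0^{C_\delta hL/t}\min\{1,t+h/a\}^3\,a\,da\leq\frac{C_\delta(2\tau)^mh^2}{m!}.
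\end{equation}

On harmonics of even degree $l$, the eigenvalue of $T$ is $-P_l(0)/((l-1)(l+2))$, whose modulus has order $(1+l)^{-5/2}$. The function $H=\Psi-a_1S$ is even. Thus
$$M_rH(\theta)=\int|\theta^Tx|\,G(x)\,d\lambda(x),\qquad G(x)=\ip{k_x}H,\qquad\|k_x\|_2^2\lesssim\sum_l\frac{(1+l)^6}{(1+lr)^8}\lesssim r^{-7},$$
where $k_x$ is the kernel of $T^{-1}M_r$ on even functions.

The variable $\ip{k_x}{U_m}$ is a multilinear polynomial of degree $m$ in the noise. By hypercontractivity \cite[Sec.~3]{moo}, the $L^{10}$ norm of such a polynomial is at most $C^m$ times its $L^2$ norm. Since $|a_m|\leq C_\Phi^m$, summing over $m$ with \eqref{op} shows that $Y=N^{-5/4}\|G\|_{10}$ satisfies the stated bound.

The blocks avoid a neighborhood of the equator, so $M_rH$ vanishes near the north pole. Differentiating its homogeneous extension there gives $\int xG(x)\,d\lambda=0$. Consequently $\ip{M_rH}\nu=\int Gg\,d\lambda$. The lemma follows from $a_1M_rS=M_r\Psi-M_rH$, \eqref{psi}, and H\"older's inequality.
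\end{IEEEproof}

From now on $\Phi$ denotes a sine polynomial with $|\Phi|\leq1$ and $\E(\Phi(Z)-\sign Z)^2\leq\delta^2$. A Fej\'er mean of a square wave of long period will do. Then $a_1=\E Z\Phi(Z)\geq\sqrt{2/\pi}-\delta$.

\begin{proposition}\label{lower}
There is a random $Y$ with $\E Y\leq C_\delta$ such that, w.h.p., every $g=T\nu+v^Tx$ satisfies
$$\ip S\nu\leq\big(\sqrt{\pi/2}+C\delta\big)\|\nu\|+YN^{5/4}\|g\|_{10/9}.$$
\end{proposition}
\begin{IEEEproof}
Choose $K\geq\delta^{-4}$ so large that $C_\delta K^{-1/2}\leq1$ in Lemma~\ref{lln}. Bound the term $j=0$ of \eqref{tele} by Lemma~\ref{riesz} with $\Phi$.

For the other terms use a fixed sine polynomial with $a_1=1$ and $a_3=\dots=a_{13}=0$. It exists by solving a Vandermonde system with frequencies $1,\dots,7$. Lemma~\ref{riesz}, applied to $K_j^{1/4}D_j\zeta$ with $m_0=15$, gives
$$|\ip{M_{h/K_j}D_jS}\nu|\leq K_j^{-1/4}\big(C\|\nu\|+Y_jN^{5/4}\|g\|_{10/9}\big),\qquad\E Y_j\leq C_\delta K_j^{7/2-15/4}.$$
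These bounds sum geometrically. Finally, $\|D_JS\|_\infty\leq C_\delta\sqrt{L/K_J}=o(1)$.
\end{IEEEproof}

\subsection{An Upper Bound on the Minimum Norm}
Proposition~\ref{lower} will show that an accurate interpolant has norm at least about $\sqrt{2/\pi}\,\Gamma$. The minimum norm is smaller by a fixed factor, because a space of dimension $N$ cannot approximate $\sign S$.

\begin{proposition}\label{gap}
Let $R'=\max\{\ip\eta S:\eta\in\mathcal E,\|\eta\|_\infty\leq1\}$. There is an absolute constant $c_1>0$ such that, for all small enough $\delta$, w.h.p.\ $R'\leq\sqrt{2/\pi}-c_1$ and $\|S\|_2=1+o(1)$.
\end{proposition}
\begin{IEEEproof}
Let $\mathsf P$ be the orthogonal projection onto $\mathcal E$. Powers of kernels below are pointwise.

\emph{Step 1: $\tr(\mathsf P\bar\rho^{\,m})\leq C/m$, with $C$ absolute.} Write $\bar\rho(\theta,\theta')=\sum_l\beta_lP_l(\theta^T\theta')$. Here $\beta_l\geq0$ is the fraction of $\Gamma^2$ carried by harmonics of degree $l$. Since $\|\eta_\ell-m_*\|_2<\delta$, there is an absolute $u_0$ such that the parts of the $\eta_i$ with $|u|>u_0$ carry at most one tenth of $\Gamma^2$.

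A spherical polynomial of degree $l$ has at most a fraction $C(l+1)u_0h$ of its squared norm on a band $|u|\leq u_0$. To see this, multiply it by the cosine of the latitude, and apply along meridians the bound $\|q\|_\infty^2\lesssim(l+1)\|q\|_2^2$ for trigonometric polynomials of degree $l+1$. By duality, $\sum_{l<c/h}\beta_l\leq1/2$ for a small absolute $c$.

Hence $\bar\rho=(\rho_1+\rho_2)/2$, where $\rho_1,\rho_2$ are positive semidefinite with unit diagonal and $\rho_1$ is a mixture of $P_l$ with $l\geq c/h$. By \eqref{martin}, $\int|\rho_1(\theta,\theta')|^jd\theta'\lesssim h^2/j$ for $j\geq8$. Since $\mathsf P$ has rank at most $h^{-2}$, Schur's test gives $\tr(\mathsf P\rho_1^j\rho_2^{m-j})\lesssim1/j$ for such $j$. This trace is also at most one for every $j$. The binomial expansion of $\bar\rho^{\,m}$ proves the claim. Fix an odd $m\geq3$ with $C/m\leq1/2$.

\emph{Step 2: $U_m$ is far from $\mathcal E$.} The kernels $e_m((\rho_Q)_Q)$ and $e_m((\bar\rho_Q)_Q)$ vanish at angles above $C_\delta hL^4$. They differ by $O(L^{-84})$, since there are $O(L^6)$ blocks. Their difference therefore has operator norm $o(h^2)$. By the Schur product theorem, $e_m((\bar\rho_Q)_Q)\preceq\bar\rho^{\,m}/m!$. It follows that $\E\|\mathsf PU_m\|_2^2\leq1/(2\,m!)+o(1)$.

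On the other hand, $V\to1$ in measure and $\rho_Q(\theta,\theta)\lesssim t$, so $\E\|U_m\|_2^2=1/m!+o(1)$. Thus
\begin{equation}\label{far}
\E\|(I-\mathsf P)U_m\|_2^2\geq1/(2\,m!)-o(1).
\end{equation}

\emph{Step 3: the mean of $R'$.} Let $\hat\eta$ attain $R'$. Orthogonal projection onto homogeneous multilinear polynomials of degree $m$ in the noise maps $\Psi$ to $a_mU_m$, and maps $\hat\eta$ to a random element of $\mathcal E$. If $H_m$ is the Hermite polynomial, then $a_m=\E\Phi(Z)H_m(Z)$ is within $\delta\sqrt{m!}$ of $\E\,\sign(Z)H_m(Z)\neq0$. So \eqref{far} gives $\E\|\Psi-\hat\eta\|_2^2\geq c_2$ for an absolute $c_2>0$.

Under the joint law of $\theta$ and the noise, $S$ converges in distribution to $Z$, by Lyapunov's theorem. The fourth moment of $\Psi$ is bounded, because $\E\prod_Q(1+\omega^2S_Q^2)^2\leq C_\omega$. Hence \eqref{psi} gives $\E\|\Psi-\sign S\|_2^2\leq\delta^2+o(1)$.

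Put $\Delta=\E\|S\|_1-\E R'=\E\int|S|\,|\sign S-\hat\eta|\,d\theta$. Splitting according to whether $|S|\leq s$, we get for small $\delta$
$$c_2/2\leq\E\|\sign S-\hat\eta\|_2^2\leq4s+2\Delta/s+o(1).$$
The choice $s=c_2/16$ bounds $\Delta$ below by an absolute constant. Also $\E\|S\|_1\to\sqrt{2/\pi}$.

\emph{Step 4: concentration.} Each $\zeta_i$ has support of measure at most $C_\delta h$. By Cauchy--Schwarz, $\sum_i\ip\eta{\zeta_i}^2\leq C_\delta h\int\eta^2V$, so $\|\mathrm{Cov}\,S\|_{\rm op}\leq C_\delta h$. The Efron--Stein inequality gives
$$\mathrm{Var}\,R'\leq\E\sum_i(\xi_i-\xi_i')^2\ip{\hat\eta}{\zeta_i}^2\leq C_\delta Lh,$$
where $\xi'$ is an independent copy of the noise. The quadratic form $\|S\|_2^2$ has mean $1-o(1)$ and variance $\lesssim\|\mathrm{Cov}\,S\|_{\rm HS}^2\leq C_\delta h$.
\end{IEEEproof}

\subsection{The Generalization Error}
The last ingredient prevents the error from being concentrated on a small set.

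\begin{proposition}\label{sampling}
For $\beta>0$, with probability at least $1-\beta$, every $g=T\nu+v^Tx$ with $g(x_i)=\xi_i$ for all $i$ satisfies $\|g\|_{9/8}\leq C_\beta(1+N^{-5/4}\|\nu\|)$.
\end{proposition}
\begin{IEEEproof}
After dividing $g$ by $1+N^{-5/4}\|\nu\|$, we have $\|\nu\|\leq N^{5/4}$ and $|g(x_i)|\leq|\xi_i|$. Let $k$ range over the powers of two between a large constant and $N^{4/5}$. Since $8/7>9/8$, it suffices to prove
\begin{equation}\label{tail}
\lambda(|g|>Ck)\leq C_\beta k^{-8/7}\log^5k,\qquad\|g\|_\infty\lesssim N^{4/5}.
\end{equation}

\emph{Removing linear parts.} Put $r=h\log k$. Split the sample into halves, and let $\lambda'$ be the empirical law of the second. In each cell of $\mathcal P_r$ in $\Sp_+$ fix three discs of radius $cr$ around the vertices of a well-shaped triangle. If the first half has a point in each disc, let $Bg$ be $g$ minus its linear interpolant at three such points. On other cells let $Bg=0$. The operator $B$ depends only on the first half.

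Call a cell \emph{regular} if it has such a triple, contains at most $C\log^2k$ inputs, and has $|\xi_i|\leq k$ at all of them. A fixed cell, or the cell of a fixed input, is irregular with probability $\lesssim k^{-3}$. So with probability $1-\beta/2$ the irregular cells have $\lambda$- and $\lambda'$-measure at most $C_\beta k^{-2}$ for every $k$, and there are none for the largest $k$. On regular cells $|g-Bg|\leq C_1k$, and $|Bg|\leq C_1k$ at the inputs.

We have $Bg=\int b_\theta\,d\nu$, where $b_\theta=B|\theta^T\cdot|$ vanishes on cells not crossed by $\theta^\perp$. Also $|b_\theta|\lesssim r$ and $|b_\theta-b_{\theta'}|\lesssim|\theta-\theta'|$. In particular $|Bg|\lesssim LN^{3/4}$, which gives the second part of \eqref{tail}.

\emph{Random rounding.} Mark a point $\theta_D$ in each cell $D\in\mathcal P_{r2^{-j}}$, $j\geq0$. Let $b_D=b_{\theta_D}$ if $j=0$, and otherwise subtract the corresponding function of the parent cell. Then $Bg=\sum_D\nu(D)b_D$ and $|b_D|\lesssim r2^{-j}1_{T_D}$, where $T_D$ is a union of cells of $\mathcal P_r$ within $Cr$ of $\theta_D^\perp$.

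Put $n=Nk^{-8/7}$, $n_j=2^{-j/2}n$ and $q_j=N^{5/4}/n_j$. Round each $\nu(D)/q_j$ to an adjacent integer $z_D$, independently and without bias, and let $G_z=\sum_Dq_jz_Db_D$. At level $j$ we have $\sum_D\E|z_D|\leq n_j$. The variances $w_D$ at this level are at most one and sum to at most $n_j$.

Let $W_j=\sum_Dw_D1_{T_D}$, summed over level $j$. Two bands at angle $a$ meet in measure $\lesssim r^2/(r+a)$. At most $C(1+2^ja/r)^2$ cells lie within angle $a$ of a given one. Hence $\int W_j\lesssim n_jr$ and $\int W_j^2\lesssim n_j^{3/2}2^jr$. The level $j$ part of $G_z-Bg$ therefore has expected integrated fourth power
$$\lesssim(q_jr2^{-j})^4\int(W_j^2+W_j)\,d\lambda\lesssim2^{-7j/4}k^{20/7}\log^5k .$$
By the inequalities of Minkowski and Markov,
\begin{equation}\label{round}
\E_z\,\lambda(|G_z-Bg|>k)\lesssim k^{-8/7}\log^5k .
\end{equation}
The same bound holds for $\lambda'$ restricted to regular cells, since their $\lambda'$-measure is at most a constant times their $\lambda$-measure.

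\emph{A union bound.} Let $p_j=n_j/(3|\mathcal P_{r2^{-j}}|)\leq1/3$. Let $\varpi$ be the product probability law with weights proportional to $p_j^{|z_D|}$. Then
$$\E_z\log(1/\varpi(z))\leq\sum_jn_j(1+\log(1/p_j))\lesssim n\log k.$$
Put $A_z=\{|G_z|>(C_1+1)k\}$. Condition on the first half, and apply Chernoff's bound with a union bound weighted by $\varpi$. With probability $1-1/N$, all finitely supported $z$ satisfy
$$\lambda(A_z)\leq2\lambda'(A_z)+CN^{-1}\log(N/\varpi(z)).$$
At an input in a regular cell, membership in $A_z$ forces $|G_z-Bg|>k$. Averaging over $z$ and using \eqref{round} for both measures gives $\lambda(|Bg|>(C_1+2)k)\leq C_\beta k^{-8/7}\log^5k$. This proves \eqref{tail}.
\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{main}
Let the inputs be uniform on $\Sp_+$, with labels \eqref{labels}. There is an absolute constant $c_0>0$ with the following property. For each $\beta>0$ there are $c,C>0$, depending only on $\beta$, $\alpha$ and the noise law, such that for all large $N$, with probability at least $1-\beta$:
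\begin{enumerate}
\item[(a)] $cN^{5/4}\sqrt{\log N}\leq\OPT\leq CN^{5/4}\sqrt{\log N}$.
\item[(b)] Every interpolant with $\|\mu\|\leq(1+c_0)\OPT$, and in particular every solution of \eqref{prob}, satisfies
$$\lambda\big(|f_\mu-f^*|\geq c\sqrt{\log N}\big)\geq c,\qquad\|f_\mu-f^*\|_1\leq C\sqrt{\log N}.$$
\item[(c)] Some interpolant with $\|\mu\|\leq C\cdot\OPT$ satisfies $\|f_\mu-f^*\|_1\leq C$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Take $c_0=c_1/2$, and take $\delta$ small in terms of $\beta$ and $c_1$. Work on the intersection of the events above, and use Markov's inequality to bound $Y$ in Proposition~\ref{lower} by a constant. By \eqref{dual}, Lemma~\ref{approx} and Proposition~\ref{gap},
\begin{equation}\label{Rup}
R\leq\big(\sqrt{2/\pi}-c_1+2\sqrt\delta\big)\Gamma .
\end{equation}

Let $g$ and $\nu$ be as in \eqref{red}. Write $S(\theta)=\sum_is_i|\theta^Tx_i|$. Stencils annihilate affine functions, and those used in $S$ stay away from the equator, so \eqref{chart} gives $\sum_is_ix_i=0$. Therefore
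$$\ip S\nu=\sum_is_i\xi_i=\ip S{\nu_0}\geq\Gamma\|S\|_2^2-\sqrt\delta\,\Gamma\|S\|_2-\|S\|_\infty\Gamma/L\geq(1-2\sqrt\delta)\Gamma .$$
By \eqref{red} and \eqref{Rup}, the first term on the right in Proposition~\ref{lower} is at most $(1-c_1/2)\Gamma$. The second term must therefore be at least $c_1\Gamma/4$. With \eqref{Gamma} and Proposition~\ref{sampling}, this gives
\begin{equation}\label{both}
c\sqrt L\leq\|g\|_{10/9}\leq\|g\|_{9/8}\leq C(1+N^{-5/4}\|\nu\|)\leq C'\sqrt L .
\end{equation}

Applying \eqref{both} to a minimizer proves the lower bound in (a), and \eqref{Rup} proves the upper bound. For (b), H\"older's inequality gives
$$\|g\|_{10/9}^{10/9}\leq s^{10/9}+\|g\|_{9/8}^{10/9}\,\lambda(|g|\geq s)^{1/81},$$
and we take $s=c\sqrt L/2$. For (c), take $\mu=\mu^*+\frac2{1-\alpha}\sum_i\xi_i\nu_i^\circ$ and use Lemma~\ref{crude}, Markov's inequality and (a).
\end{IEEEproof}

Part (c) shows that neither interpolation nor the order of magnitude of the norm causes the divergence in (b). It is caused by the last constant factor of norm minimization.

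\section{An Extension to General Input Distributions}\label{sec:ext}
Rotation invariance was needed above to identify the constant $\sqrt{2/\pi}$. Under the squared loss no exact constant is needed.

\begin{theorem}\label{general}
Let the inputs $x_i\in\R^2$ have a bounded, compactly supported density that is bounded below on some disc $\Omega$. Let the labels be \eqref{labels}, and let $\mathcal W$ be either constraint set. For all $C_0\geq1$ and $\beta>0$ there is $c>0$ such that, for all large $N$, with probability at least $1-\beta$, every interpolant with $\|\mu\|\leq C_0\OPT$ satisfies
$$\E_x\big(f_\mu(x)-f^*(x)\big)^2\geq c\log N .$$
\end{theorem}
\begin{IEEEproof}
Constants may now depend on the density, $C_0$ and $\beta$. Apply Lemma~\ref{crude} to the normalized data. Since the joint constraint is the more restrictive one, $\OPT\lesssim\Gamma_0$ for both choices of $\mathcal W$, with probability $1-\beta/2$. Put $g=f_\mu-f^*$ and $E=\|g\|_{L^2(\Omega)}$.

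Tile the concentric disc of half the radius by squares of side $h$. W.h.p.\ at least $cN$ squares contain exactly two inputs, because this count has mean $\gtrsim N$ and bounded differences. Condition on which inputs lie in which squares. For each two-point square, write its points as $x,x'$, their noise values as $\xi,\xi'$, and their distance as $\varepsilon h$. Define the signed measure $\ell$ by
$$\ell(F)=\sum_{\text{squares with }\varepsilon\geq h^{1/3}}(\xi-\xi')\,\varepsilon^{-2}\big(F(x)-F(x')\big).$$
Its terms are independent and centered. For every interpolant, $\ell(g)=\sum(\xi-\xi')^2\varepsilon^{-2}$. This sum has mean $\gtrsim NL$ and variance $\lesssim Nh^{-2/3}$, so w.h.p.\ $\ell(g)\gtrsim NL$.

Let $\varphi_r$ be the dilates of a smooth, radial, compactly supported probability density. With products denoting convolution, put $\Lambda_r=3\varphi_r^2-2\varphi_r^3$. Then $\Lambda_{r/2}-\Lambda_r=\psi_r*\tilde\psi_r$, where
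$$\psi_r=\varphi_{r/2}-\varphi_r,\qquad\tilde\psi_r=3(\varphi_{r/2}+\varphi_r)-2(\varphi_{r/2}^2+\varphi_{r/2}\varphi_r+\varphi_r^2).$$
Both kernels annihilate affine functions. Each therefore maps $|e_\phi^Tx-u|$ to a function $r\kappa((e_\phi^Tx-u)/r)$ with a fixed $\kappa\in C_c^\infty(\R)$. Let $\chi\in C_c^\infty(\Omega)$ equal one near the tiled disc, and put $F_r=\chi\cdot(\psi_r*g)$. By Lemma~\ref{radon},
\begin{equation}\label{lp}
\ell(g)=\int(\ell*\Lambda_h)\,g+\sum_{r=h,h/2,\dots}\ip{S_r}{m_{F_r}},\qquad S_r(\phi,u)=\ell\big(\tilde\psi_r*|e_\phi^T\cdot{}-u|\big).
\end{equation}

We have $\|m_{F_r}\|_2\lesssim r^{-5/2}E$. Each neuron contributes to $F_r$ a bounded multiple of $r\chi(x)\kappa((e_\phi^Tx-u)/r)$. This is $r$ times a function of bounded support and $C^5$ norm, composed with an affine map of norm $1/r$. So Lemma~\ref{radon} also gives $\|m_{F_r}\|_1\lesssim\|\mu-\mu^*\|\lesssim\Gamma_0$.

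For fixed $(\phi,u)$, only $O(1/h)$ squares contribute to $S_r$. Each term has variance $\lesssim hrL$ and size
$$\lesssim|\xi-\xi'|\,\varepsilon^{-2}\min(\varepsilon h,r)\leq|\xi-\xi'|\sqrt r.$$
Since $S_r$ has bounded support, Rosenthal's inequality gives $\E\|S_r\|_{12}\lesssim\sqrt{rL}$. Hence $\E\sum_rr^{-5/12}\|S_r\|_{12}\lesssim h^{1/12}\sqrt L$. Also $\E\|\ell*\Lambda_h\|_2^2\lesssim N^2L$.

Apply Markov's inequality to these two quantities, and use $|\ip{S_r}m|\leq\|S_r\|_{12}\|m\|_1^{5/6}\|m\|_2^{1/6}$ in \eqref{lp}. We obtain
$$NL\lesssim N\sqrt L\,E+h^{1/12}\sqrt L\,\Gamma_0^{5/6}E^{1/6}=NL\big(E/\sqrt L+(E/\sqrt L)^{1/6}\big),$$
and so $E\gtrsim\sqrt L$.
\end{IEEEproof}

\section{Conclusions and Future Directions}
Tempered overfitting of minimum norm networks does not extend from the line to the plane. In the plane a vanishing fraction of the sample, the close pairs, determines the norm to leading order. Fitting those pairs at least cost spreads large errors over a constant fraction of the input space.

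Theorem~\ref{main} is proved for one input law, and Theorem~\ref{general} gives only a lower bound under the squared loss. Extending the first to general densities would require local interpolants adapted to a nonuniform weight on the hidden neurons. We also leave open whether the error diverges at almost every input, and whether gradient descent comes close enough to the minimum norm to inherit this behavior.

\end{document}
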